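# Flatness of point-foot walking robots with and without inertial disc

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exactly linearizable bipeds have been obtained by mechanical design, for instance by adding an inertial disc. We show that no special design is needed. A planar tree of $N\ge3$ rigid links, passive at the foot and actuated elsewhere, is differentially flat on an open dense set of states. The only assumptions on the masses are that the inertia matrix is positive definite and that the center of mass is not fixed at the foot. Around any forward step satisfying an explicit rank condition, one dynamic feedback with $N-2$ states linearizes the whole swing phase and leaves no zero dynamics. For the five-link biped a flat output is given up to one quadrature. A robot with a disc is also flat at rest, disc angle included, at an open dense set of upright postures. In three dimensions, a humanoid with ball joints at the foot, hips and shoulders and with generic inertial parameters is flat on an open dense subset of each level set of its vertical angular momentum.

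*Keywords:* Nonlinear control, Walking, Differential flatness, Dynamic feedback linearization, Underactuated robots

## 1. Introduction

A robot on a point foot cannot apply a torque to the ground, so its coordinates cannot all be prescribed. The method of virtual constraints (Westervelt et al., 2007) prescribes the shape. What remains is a nonlinear zero dynamics, which must be integrated and checked for each gait. For a flat system (Fliess et al., 1995) nothing remains: every motion is obtained from freely chosen functions by differentiation.

Flat or nearly linear bipeds have been sought by modifying the machine. One can add an inertial disc (Kieffer and Bale, 1993; Spong et al., 2000; Rouchon and Sira-Ramírez, 2003) or balance the links (Sangwan and Agrawal, 2009). Novaes et al. (2013) allow a general body with a disc. They give up the disc angle, use the angular momentum as a coordinate, and stabilize all the other variables. This raises two questions. Must a coordinate be given up? Is the disc needed at all?

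For general mass distributions, the closest result is due to Grizzle et al. (2005). When the angular momentum is conserved, as in flight, they linearize a reduced model. In stance they obtain a zero dynamics of dimension one. Finet and Praly (2015) linearize the transverse dynamics in a new time scale. Featherstone (2015) and Gong and Grizzle (2021) build balance controllers and approximate linear models on the angular momentum. Rathinam and Murray (1998) characterize flat outputs that depend on the configuration only, but their condition already fails for a general three-link robot. We know of no earlier proof of flatness in stance for general masses.

We answer both questions in the negative. The robot has motions that carry no angular momentum and do not change the moment of gravity. A coordinate along such a motion enters the momentum equation without its derivative, so it can be recovered algebraically. Eliminations of this kind appear in Charlet et al. (1989), Martin and Rouchon (1995) and the flight case of Grizzle et al. (2005). Preserving the moment of gravity is what makes the elimination work in stance. For three links it amounts to a one-fold prolongation, for which Nicolau and Respondek (2017) give a general test.

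Section 2 presents the model, and Section 3 constructs the flat output. Section 4 classifies the flat planar robots and linearizes a complete step. Section 5 treats robots with a disc at rest, and Section 6 treats spatial humanoids. Section 7 gives explicit flat outputs for two standard bipeds.

## 2. Dynamic Model

The planar robot is a tree of $N\ge2$ rigid links with $N-1$ independently actuated revolute joints. One link is attached to the origin by a passive pivot, the stance foot. The configuration $q=(\theta_1,\dots,\theta_N)$ lists the absolute link angles, measured clockwise, and ranges over a torus $Q$. The state is $\mathbf x=(q,\dot q)$, and $u$ is the vector of joint torques.

Write a point with abscissa $x$ and height $z$ as $\zeta=z+\mathrm ix$. Each material point has position $\zeta=\sum_j\rho_je^{\mathrm i\theta_j}$, where the complex constants $\rho_j$ depend on the point. Set

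$$m_{jk}=\int\bar\rho_j\rho_k\,dm,\qquad c_j=\int\rho_j\,dm,\qquad E_{jk}=m_{jk}e^{\mathrm i(\theta_k-\theta_j)} .$$

The inertia matrix is $D_{jk}=\operatorname{Re}E_{jk}$. We make two hypotheses.

- **H1)** $D(q)$ is positive definite for all $q$.
- **H2)** Some $c_j\neq0$, that is, the center of mass is not fixed at the foot.

Applying H1 at a posture where $D_{jk}=|m_{jk}|$ gives

$$m_{jj}m_{kk}>|m_{jk}|^2\qquad(j\ne k).\tag{1}$$

Define a one-form, its exterior derivative and a function on $Q$ by

$$A=\int(z\,dx-x\,dz)\,dm=\sum_{j,k}D_{jk}\,d\theta_k,\qquad\Omega=dA,\qquad \xi=g\operatorname{Im}\sum_jc_je^{\mathrm i\theta_j}.$$

The angular momentum about the foot is $\sigma=A(\dot q)$, and $\xi$ is the moment of gravity. Of the $N$ Lagrange equations, $N-1$ only express $u$ as a function of $(q,\dot q,\ddot q)$. The last one is the momentum balance. Hence the *motions* of the robot are exactly the smooth curves satisfying

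$$A(\dot q)=\sigma,\qquad\dot\sigma=\xi(q).\tag{2}$$

A system with $m$ inputs is *flat around a motion* if there are smooth time-independent maps

$$Y=H(\mathbf x,u,\dots,u^{(r)})\in\mathbb R^m,\qquad(\mathbf x,u)=\Phi(Y,\dots,Y^{(r)})$$

that give mutually inverse correspondences between the nearby motions and all nearby smooth curves $Y(t)$. Nearness involves finitely many derivatives. The system is *flat at a state* if it is flat around a short enough piece of every motion through that state. It is called *flat* if it is flat at an open dense set of states.

A *step* is a motion $\mathbf x^*$ on $[0,T]$, which we extend slightly beyond both ends. Let $z_F(q)$ be the height of the swing foot, and let $\mathcal S=\{z_F=0,\ \dot z_F<0\}$. The impact and the exchange of legs are described by a smooth map $\Delta:\mathcal S\to\{z_F=0\}$. A step is *periodic* if

$$\mathbf x^*(T)\in\mathcal S,\quad \mathbf x^*(0)=\Delta(\mathbf x^*(T)),\quad \dot z_F(0)>0,\quad z_F>0\text{ on }(0,T).$$

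Torque limits and friction cones are not modeled. If a step satisfies them strictly, so do the nearby motions.

## 3. Design of the flat output

### 3.1 Solving the momentum equation without integration

The first lemma will also serve in three dimensions. Consider a robot with $n$ passive degrees of freedom whose motions are the solutions of

$$A(\dot q)=(\sigma,\lambda),\qquad\dot\sigma=\xi(q).\tag{3}$$

Here $A$ has values in $\mathbb R^n$, $\xi$ has values in $\mathbb R^{n_0}$, and $\lambda\in\mathbb R^{n-n_0}$ is a fixed constant. The planar case is $n=n_0=1$.

**Lemma 1.** *Let $(\xi,y,p)$ be local coordinates on $Q$ with $p\in\mathbb R^n$ and $A(\partial_{p_j})=0$ for all $j$. Then $(\sigma,y)$ is a flat output at each state where the matrix*

$$\Lambda=\big[\,\Omega(\partial_{p_1},\dot q)\ \cdots\ \Omega(\partial_{p_n},\dot q)\,\big]$$

*is invertible.*

*Proof.* The output has $N-n$ components, one for each input. By hypothesis $A=a\,d\xi+b\,dy$, where $a,b$ depend on $(\xi,y,p)$. Thus (3) is equivalent to $\xi=\dot\sigma$ together with

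$$a(\dot\sigma,y,p)\,\ddot\sigma+b(\dot\sigma,y,p)\,\dot y=(\sigma,\lambda).\tag{4}$$

Since $\Omega=da\wedge d\xi+db\wedge dy$, the derivative of the left side with respect to $p$ is $\Lambda$. By the implicit function theorem, (4) is locally equivalent to

$$p=P(\sigma,\dot\sigma,\ddot\sigma,y,\dot y).\tag{5}$$

So $q$, and then $\dot q$ and $u$, are functions of the derivatives of $(\sigma,y)$. Conversely, take any nearby curve $(\sigma(t),y(t))$. Then $\xi=\dot\sigma$ and (5) define a curve $q(t)$ that satisfies (3) and has this output. ∎

### 3.2 Finding the regular states

Return to the planar robot, and put $K=\ker A\cap\ker d\xi$. Call a state *regular* if

$$A\wedge d\xi\wedge\Omega(\dot q,\cdot)\neq0.\tag{6}$$

Equivalently, $K$ has codimension two and $\Omega(X,\dot q)\ne0$ for some $X\in K$.

**Lemma 2.** *The robot is flat at every regular state, with a flat output $(\sigma,y(q))$. If $N\ge3$ and $m_{jk}\ne0$ for some $j\ne k$, the regular states are open and dense.*

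*Proof.* Extend $X$ to a local section of $K$. The function $\xi$ is a first integral of $X$ with $d\xi\neq0$. So there are flow-box coordinates $(\xi,y,p)$ with $X=\partial_p$, and Lemma 1 applies.

For the second claim, we first show that $A\wedge\Omega\not\equiv0$. The components of the two forms are

$$A_k=\tfrac12\sum_j(E_{jk}+E_{kj}),\qquad\Omega_{jk}=-\mathrm i\,(E_{jk}-E_{kj}).$$

For distinct $j,k,l$, the corresponding component of $A\wedge\Omega$ is the trigonometric polynomial

$$A_j\Omega_{kl}+A_k\Omega_{lj}+A_l\Omega_{jk}.$$

Its three terms contribute $\frac{\mathrm i}2m_{jl}m_{lk}$, $\frac{\mathrm i}2m_{jl}m_{lk}$ and $-\mathrm i\,m_{ll}m_{jk}$ to the coefficient of $e^{\mathrm i(\theta_k-\theta_j)}$.

Suppose $A\wedge\Omega\equiv0$. Then $m_{ll}m_{jk}=m_{jl}m_{lk}$. Exchanging $k$ and $l$ gives $m_{kk}m_{jl}=m_{jk}m_{kl}$. Together these imply

$$m_{jk}\,\big(m_{kk}m_{ll}-|m_{kl}|^2\big)=0 .$$

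By (1), every $m_{jk}$ with $j\neq k$ vanishes, contrary to the assumption.

By analyticity and H2, both $A\wedge\Omega$ and $d\xi$ are nonzero on an open dense set. The form $A\wedge d\xi$ cannot vanish on an open part of this set, since $A=f\,d\xi$ implies $A\wedge\Omega=0$. Choose $q$ where both $A\wedge\Omega$ and $A\wedge d\xi$ are nonzero.

If no velocity at $q$ were regular, then $K\subset\ker\Omega$. In that case $\Omega$ would be a multiple of $A\wedge d\xi$, and again $A\wedge\Omega=0$. Hence the left side of (6) is analytic on the connected manifold $TQ$ and not identically zero. ∎

In general the output has to involve velocities. Suppose $Y(q)$ is a flat output, and complete it to coordinates $(Y,s)$. Then (2) must not be a differential equation for $s$, which forces $A(\partial_s)=0$ and $\Omega(\partial_s,\cdot)=0$. This is the obstruction of Rathinam and Murray (1998). For $N=3$ these equations contradict $A\wedge\Omega\ne0$.

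### 3.3 Ruling out the two-link robot

The Acrobot is known not to be linearizable (Hauser and Murray, 1990), whereas the reaction wheel pendulum is (Spong et al., 2001). We check that no choice of masses gives an exception.

**Lemma 3.** *If $N=2$ and $m_{12}\ne0$, the robot is not flat around any motion.*

*Proof.* A single-input system that is flat around a motion is static feedback linearizable on some open set (Charlet et al., 1989; Pomet, 1995). For four states, with drift $f_0$ and input field $f_1$, this requires $f_1,\mathrm{ad}_{f_0}f_1,\mathrm{ad}_{f_0}^2f_1$ to span an involutive distribution (Isidori, 1995).

Put $s=\theta_2-\theta_1$ and $J(s)=m_{11}+m_{22}+2D_{12}$. Put also $\psi=\theta_1+\gamma(s)$, where $\gamma'=(m_{22}+D_{12})/J$. Then $A=J\,d\psi$, and after a static feedback the system is

$$\dot\psi=\sigma/J(s),\qquad\dot\sigma=\xi(\psi,s),\qquad\ddot s=v.$$

Involutivity gives $(1/J)'\,\xi_{ss}=(1/J)''\,\xi_s$ on an open set. Since $J$ is not constant, analyticity yields $\xi=\alpha(\psi)+\beta(\psi)/J(s)$ on all of $\mathbb R^2$. In particular, $\xi$ is $2\pi$-periodic in $s$ at fixed $\psi$.

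On the other hand,

$$\xi=g\operatorname{Im}\big[e^{\mathrm i(\psi-\gamma(s))}(c_1+c_2e^{\mathrm is})\big],$$

$$\gamma(s+2\pi)-\gamma(s)=\pi+\frac{\pi\,(m_{22}-m_{11})}{\sqrt{(m_{11}+m_{22})^2-4|m_{12}|^2}} .$$

By (1), this increment lies strictly between $0$ and $2\pi$. Periodicity therefore forces $c_1=c_2=0$, contradicting H2. ∎

## 4. Flatness around the nominal step

**Theorem 4.** *Under H1 and H2:*

*(i) The planar robot is flat if and only if $N\ge3$, or $N=2$ and $m_{12}=0$.*

*(ii) Suppose that a step is regular at every instant and that its center of mass moves forward, $\dot\xi>0$. Then a single flat output $(\sigma,y(q))$ is valid around the whole step. Moreover, a smooth dynamic feedback with $N-2$ states makes the closed loop, near the step, diffeomorphic to*

$$\sigma^{(4)}=v_0,\qquad y_j^{(3)}=v_j\quad(j=1,\dots,N-2).\tag{7}$$

**Corollary 5.** *Suppose that the step in (ii) is periodic. Let $\mathcal P:\mathcal S\to\mathcal S$ be any smooth map fixing $\mathbf x^*(T)$, and let $\tau$ be any smooth function on $\mathcal S$ equal to $T$ at that point. Near that point, polynomial interpolation of the flat output gives a control, updated at each impact, with Poincaré map exactly $\mathcal P$ and step duration exactly $\tau$. In particular, all small errors can be removed in one step.*

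*Proof of Theorem 4.* (i) Lemmas 2 and 3 cover every case except the one where all $m_{jk}$ with $j\ne k$ vanish. In that case $A=d\phi$ with $\phi=\sum m_{jj}\theta_j$, and (2) reads $\ddot\phi=\xi$. The components of $d\phi\wedge d\xi$ are

$$g\,m_{jj}\operatorname{Re}(c_ke^{\mathrm i\theta_k})-g\,m_{kk}\operatorname{Re}(c_je^{\mathrm i\theta_j}).$$

By H2 they do not all vanish identically. So near each point of an open dense set there are coordinates $(\phi,\xi,y)$, and $(\phi,y)$ is a flat output.

(ii) *Coordinates along the step.* Since $\dot\xi>0$, the curve $q^*(t)$ is an embedded arc. Near it, $K$ is a smooth vector bundle. The equation $\Omega(X,\dot q^*)=1$ for $X\in K$ is affine, and by regularity it has smooth local solutions. A partition of unity gives a solution along the whole arc. Extend it to a section $X$ of $K$.

The vectors $X$ and $\dot q^*$ are independent. Choose a smooth map $\beta(t,y)$, with $y\in\mathbb R^{N-2}$ and $\beta(t,0)=q^*(t)$, such that $X$ and the $\partial_{y_j}\beta$ form a basis of $\ker d\xi$ along the arc. The map

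$$(t,y,p)\mapsto\exp(pX)\,\beta(t,y)$$

is a local diffeomorphism along the compact arc and is injective on it. It is therefore a diffeomorphism on a neighborhood. Since $X\xi=0$ and $\dot\xi>0$, we may replace $t$ by $\xi$. This gives coordinates $(\xi,y,p)$ with $X=\partial_p$.

*The flat output.* Consider the map

$$(\xi,\dot\xi,y,\dot y,p)\mapsto(\xi,\dot\xi,y,\dot y,\ a\dot\xi+b\dot y).$$

It is a local diffeomorphism along the step, where $\Lambda=1$. It is injective on the step, because $\xi$ increases. Thus one function $P$ in (5) serves for the whole step, and the proof of Lemma 1 applies.

*The feedback.* In these coordinates the momentum balance is

$$a\ddot\xi+b\ddot y+\Lambda\dot p+\mathcal R=\xi,\tag{8}$$

where $\Lambda$ and $\mathcal R$ depend only on $(q,\dot\xi,\dot y)$. The row $(a,b)$ is nonzero. Near the arc, complete it to an invertible matrix by a smooth block $C(q)$ with $N-2$ rows, and put

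$$\nu=C(q)\,(\ddot\xi,\ddot y)^T.$$

By (8), the triple $(q,\dot q,\nu)$ determines $(\ddot\xi,\ddot y)$. It therefore determines

$$\mathbf e=(\sigma,\xi,\dot\xi,\ddot\xi,y,\dot y,\ddot y)\in\mathbb R^{3N-2}.$$

Conversely, $\mathbf e$ determines $p$ by (5) and $\dot p$ by (8). Hence $(q,\dot q,\nu)\mapsto\mathbf e$ is a diffeomorphism near the step.

Since $\xi=\dot\sigma$, the vector $\mathbf e$ is the state of (7). By flatness, each solution of (7) in this neighborhood comes from a motion. Along that motion, $u$ and $\dot\nu$ are smooth functions of $(\mathbf e,v)$. These two functions define the required feedback, with compensator state $\nu$. ∎

*Proof of Corollary 5.* Let $\mathbf x^-\in\mathcal S$. Append the nominal values $\nu^*(0)$ and $\nu^*(T)$ to $\Delta(\mathbf x^-)$ and $\mathcal P(\mathbf x^-)$, respectively. This prescribes $\mathbf e$ at the times $0$ and $\tau(\mathbf x^-)$.

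Meet these conditions by adding polynomials to the nominal output, of degree at most seven for $\sigma$ and five for each $y_j$. Their coefficients are smooth in $\mathbf x^-$ and vanish at $\mathbf x^*(T)$. The resulting motion is therefore close to the nominal one. Since $z_F$ vanishes at both ends with nonzero derivative, and is positive in between on the nominal step, no earlier impact occurs. ∎

We next show that regularity at every instant is a mild requirement on the set of postures

$$\mathcal U=\{q:\ A\wedge d\xi\ne0,\ \ \Omega\wedge\Omega\ne0\}.$$

This set can be nonempty only if $N\geq4$. Section 7.1 shows that it contains the usual bent-knee postures of the five-link biped.

**Proposition 6.** *A step in $\mathcal U$ with regular end states is a $C^\infty$ limit of steps that are regular at every instant and coincide with it near both ends.*

*Proof.* On $\mathcal U$ the form $\Omega$ has rank at least four, so the map $v\mapsto\Omega(v,\cdot)|_K$ has rank at least two. The nonregular states over $\mathcal U$ therefore lie in countably many submanifolds of dimension $2N-2$.

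Apply the nominal torque in open loop. The initial states whose motions meet these submanifolds lie in countably many smooth images of manifolds of dimension $2N-1$, so they form a null set. Hence there are everywhere regular motions $\tilde{\mathbf x}$ arbitrarily close to $\mathbf x^*$.

On short fixed intervals at the two ends, Lemma 2 provides flat outputs. On these intervals, pass from the output of $\mathbf x^*$ to that of $\tilde{\mathbf x}$ with a fixed cutoff function. The resulting motions tend to $\mathbf x^*$ as $\tilde{\mathbf x}$ does, so they are eventually regular on the end intervals too. ∎

## 5. Flatness at rest with an inertial disc

Condition (6) fails when $\dot q=0$. An inertial disc makes a different output available there. A link with index $d$ is a *disc* if $c_d=0$ and $m_{jd}=0$ for all $j\neq d$. This holds for a terminal link whose center of mass is at its joint. A posture is *upright* if the center of mass of the robot lies on the vertical through the foot, strictly above it.

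**Theorem 7.** *Under H1 and H2, a planar robot with a disc is flat around the rest motion at each posture in an open dense subset of the upright postures. The disc angle is included in the state.*

*Proof.* We have $A=m_{dd}\,d\theta_d+A_0$, where $A_0$, $\Omega$ and $\xi$ are defined on the torus of the other $N-1$ angles. Let $\mathcal N$ be the kernel of $\Omega$ on that torus.

Write $g\sum c_je^{\mathrm i\theta_j}=Re^{\mathrm i\vartheta}$ on the set where $R>0$. Then $\xi=R\sin\vartheta$, and the upright postures are given by $\vartheta=0$. The dimensions of $\mathcal N$, $\mathcal N\cap\ker d\vartheta$ and $\mathcal N\cap\ker dR$ are locally constant on an open dense set. Rigid rotations about the foot preserve this set and translate $\vartheta$. So it meets $\{\vartheta=0\}$ in an open dense subset. Fix a point of that subset.

We use Darboux's theorem in the following form (Libermann and Marle, 1987). A closed two-form of constant rank is locally $\sum d\alpha_j\wedge d\beta_j$ in suitable coordinates $(\alpha,\beta,s)$. Any function with nonzero differential that is constant along the kernel can be taken as $\beta_1$. Any function whose differential is nonzero on the kernel can be taken as $s_1$.

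*Case 1: $d\vartheta|_{\mathcal N}\neq0$.* At the point we have $d\xi=R\,d\vartheta$, so we may take $s_1=\xi$. Then $A=d\phi+\alpha\cdot d\beta$, where $\phi$ is $m_{dd}\theta_d$ plus a function of the other angles. Equation (2) becomes

$$s_1=\frac d{dt}\big(\dot\phi+\alpha\cdot\dot\beta\big).$$

Hence $(\phi,\alpha,\beta,s_2,s_3,\dots)$ is a flat output.

*Case 2: $d\vartheta|_{\mathcal N}=0$ near the point.* If $dR|_{\mathcal N}=0$, put $(\chi,r)=(\xi,1)$. Otherwise put $(\chi,r)=(\sin\vartheta,R)$. In both situations $\xi=r\chi$, the function $\chi$ is constant along $\mathcal N$, and $d\chi\ne0$. We obtain coordinates $(\phi,h,\chi,\alpha,\beta,s)$ on $Q$ with

$$A=d\phi+h\,d\chi+\alpha\cdot d\beta,\qquad r=1\ \text{ or }\ r=s_1 .$$

Define a function of the state by

$$w=\phi+h\chi-\dot h\,\sigma/r .\tag{9}$$

Differentiating and using (2) gives

$$\dot w+\alpha\cdot\dot\beta=\sigma\Big(1-\frac d{dt}\frac{\dot h}r\Big).\tag{10}$$

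The last factor equals one at rest. Given $(w,h,\alpha,\beta,s)$ near the rest motion, (10) determines $\sigma$. Then $\chi=\dot\sigma/r$, and (9) determines $\phi$.

Conversely, define $\sigma,\chi,\phi$ in this way from arbitrary nearby functions $(w,h,\alpha,\beta,s)$. Differentiating (9) and using (10) gives $\dot\phi+h\dot\chi+\alpha\cdot\dot\beta=\sigma$, so (2) holds. These $N-1$ functions are therefore a flat output. ∎

## 6. Flatness in three dimensions

A *humanoid* is a tree of rigid bodies consisting of a trunk and four limbs, each attached to the trunk by a ball joint. The limbs may contain further revolute or ball joints. One limb, the stance leg, ends in a passive ball joint at the origin, which does not coincide permanently with the hip. All the other joints are fully actuated.

The configuration space $Q$ is a product of circles and copies of $SO(3)$, and $N$ now denotes its dimension. For material points $r=(r_1,r_2,r_3)$ with $r_3$ vertical, put

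$$A=\int r\times dr\,dm,\qquad\xi=g\int(-r_2,r_1)\,dm .$$

The motions satisfy (3) with $n=3$ and $n_0=2$. Here $\sigma$ is the horizontal angular momentum and $\lambda$ is the vertical one. Since $\lambda$ is conserved, flatness can only hold on its level sets.

Both $A$ and $\xi$ are linear in the inertial parameters, which are the mass and the first and second moments of each body.

**Theorem 8.** *Fix the geometry of a humanoid. There is a proper algebraic set of inertial parameters outside which the following holds, whenever the inertia matrix is positive definite. For every $\lambda$, the robot restricted to that level set is flat at an open dense set of states, with flat outputs of the form $(\sigma,y(q))$.*

*Proof.* Put $\omega=(A,d\xi)$ and $K=\ker\omega$. Call the pair $(\omega,\Omega)$ on a vector space *good* if $\omega$ has rank five and there are $X_1,X_2,X_3,V\in K$ such that:

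- (G1) $\Omega(X_j,X_k)=0$ for all $j,k$;
- (G2) the map $v\mapsto(\Omega(X_1,v),\Omega(X_2,v))$ sends $K$ onto $\mathbb R^6$;
- (G3) the three vectors $\Omega(X_j,V)$ are independent.

*Good postures give flat outputs.* Suppose the pair is good at $q_0$. We construct a foliation tangent to $K$ by the classical Cartan–Kähler argument; compare the horizontal submanifolds of Gromov (1996).

Work in an analytic chart. For $j=1,2,3$, consider the linear equations in $F$

$$\omega_q(F)=0,\qquad\Omega_q(v_k,F)=0\quad(k<j).\tag{11}$$

At $(q_0,X_1,\dots,X_{j-1})$ they are independent by (G2), and $F=X_j$ solves them. They therefore have an analytic solution $F_j(q,v_1,\dots,v_{j-1})$ with that value.

The $X_j$ are independent by (G3). Let $\Psi_0(s)$, with $s\in\mathbb R^{N-3}$, parametrize an analytic transversal to their span through $q_0$. By the Cauchy–Kovalevskaya theorem, we can solve successively

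$$\partial_{p_j}\Psi_j=F_j(\Psi_j,\partial_{p_1}\Psi_j,\dots,\partial_{p_{j-1}}\Psi_j),\qquad\Psi_j|_{p_j=0}=\Psi_{j-1}.$$

By construction, $\omega(\partial_{p_j}\Psi_j)=0$. Since $d\omega=(\Omega,0)$, we have for $k<j$

$$\partial_{p_j}\big[\omega(\partial_{p_k}\Psi_j)\big]=\partial_{p_k}\big[\omega(\partial_{p_j}\Psi_j)\big]+d\omega(\partial_{p_j}\Psi_j,\partial_{p_k}\Psi_j)=0 .$$

By induction, $\Psi_3$ defines coordinates $(s,p)$ in which every $\partial_{p_j}$ lies in $K$ and equals $X_j$ at $q_0$. The map $\xi$ has rank two and depends only on $s$, so we can replace $s$ by $(\xi,y)$. These are the coordinates required by Lemma 1.

At $q_0$, restrict $\det\Lambda$ to any line of velocities parallel to $V$. By (G3), it is a cubic with nonzero leading coefficient. Since $V\in K$, the value of $\lambda$ is constant on the line. So $\Lambda$ is invertible for a dense set of velocities at each level $\lambda$.

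*One good pair suffices.* Take a good pair. The vectors $V,X_1,X_2,X_3$ solve independent linear systems of sizes $5,5,8,11$. In each system, choose a nonzero maximal minor and keep the free coordinates fixed. Cramer's rule then extends these vectors, one after another, to rational functions of the entries of $(\omega,\Omega)$.

Multiply the chosen minors and the determinant in (G3), and clear denominators. This gives a polynomial $\Pi$ that is nonzero at the given pair, and every pair with $\Pi\ne0$ is good. In particular, goodness is an open condition.

In a global analytic frame on $Q$, the function $\Pi$ is analytic in $q$ and polynomial in the inertial parameters. Suppose it is nonzero at some $q_0$ for some parameters. Then it is nonzero at $q_0$ outside a proper algebraic set of parameters. For all such parameters the good postures are dense, because $Q$ is connected. The hypothesis of Lemma 1 is open, so the theorem follows. It remains to find one good example, in which massless bodies are allowed.

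*A good example.* Give the trunk a positive definite inertia, with its center of mass at the stance hip. Give the first body of each of the three other limbs $\varepsilon$ times a fixed mass distribution whose second moment about its ball joint is $\frac12\mathrm{Id}$. Make all the other bodies massless. Then

$$(\omega,\Omega)=(\omega_0,\Omega_0)+\varepsilon\,(\omega_1,\Omega_1).$$

Choose a posture with the hip off the ground. Rotations about the foot give the hip any horizontal velocity. Rotations of the trunk about the hip give any angular momentum. So $\omega_0$ is bijective on some five-dimensional subspace $T_c$.

Let $T_l\cong(\mathbb R^3)^3$ consist of the rigid rotations of the three other limbs. Both $\omega_0$ and $\Omega_0$ vanish when an argument lies in $T_l$. We also have

$$\Omega(v,v')=2\int dr(v)\times dr(v')\,dm,\qquad (a\times r)\times(b\times r)=rr^T(a\times b).$$

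It follows that $\Omega_1(v,v')=\sum_{j=1}^3v_j\times v_j'$ on $T_l$.

Pull the pair back to $T_c\oplus T_l$ by $(v_c,v_l)\mapsto\varepsilon v_c+v_l$, and divide by $\varepsilon$. As $\varepsilon\to0$, the result tends to

$$\big(\omega_0(v_c)+\omega_1(v_l),\ \ \Omega_1(v_l,v_l')\big).$$

The kernel of the first component projects isomorphically onto $T_l$. With this identification, take

$$X_1=(e_1,e_2,e_3),\quad X_2=(e_1,-e_2,0),\quad X_3=(e_1,0,0),\quad V=(e_2,e_3,e_1).$$

Condition (G1) is clear. Put $t_j=e_j\times v_j$, which ranges over $e_j^\perp$. The three vectors $\Omega_1(X_j,v)$ are

$$t_1+t_2+t_3,\qquad t_1-t_2,\qquad t_1 .$$

If the first two vanish, then $t_1=t_2\in\mathbb Re_3$ and $t_3=-2t_1\in e_3^\perp$, so all $t_j$ vanish. Since the $t_j$ range over a six-dimensional space, (G2) follows. For $v=V$ we have $(t_1,t_2,t_3)=(e_3,e_1,e_2)$, which gives (G3).

The limit pair is thus good. By openness, for small $\varepsilon>0$ the original pair is good on $T_c\oplus T_l$, and hence on the whole tangent space. ∎

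## 7. Examples

In the plane, the functions $y$ are in general found by integrating one vector field, off line. For two standard robots, flat outputs can be written down.

### 7.1 The five-link biped

Number the links as follows: stance shank, stance thigh, torso, swing thigh, swing shank. The torso and both thighs meet at the hip $(x_H,z_H)$. When the stance knee is bent, $(x_H,z_H)$ are local coordinates for the stance leg. We use the following notation:

- $\kappa=\theta_5-\theta_4$ is the swing knee angle, and $\mu=\xi/g$;
- $I(\kappa)=m_{44}+m_{55}+2D_{45}$ and $I_5(\kappa)=m_{55}+D_{45}$;
- $W^t$ and $W^s$ are the first moments of the torso and the swing leg about the hip, and $W=W^t+W^s$;
- $A_\ell$ and $U$ are the momentum form and the horizontal first moment of the stance leg, with all remaining mass placed at the hip.

Then $\mu=U+W_x$, and

$$A=A_\ell+z_H\,dW_x-W_x\,dz_H+W_z\,dx_H-x_H\,dW_z+m_{33}\,d\theta_3+I\,d\theta_4+I_5\,d\kappa .$$

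The form $A_\ell-z_H\,dU+U\,dz_H$ involves only $(x_H,z_H)$. One quadrature in $z_H$ writes it as $dF+G\,dx_H$. Substituting $W_x=\mu-U$ gives

$$A=d\phi+\frac{2z_H}g\,d\xi+(2W_z+G)\,dx_H+(I_5-I'\theta_4)\,d\kappa,\tag{12}$$

$$\phi=m_{33}\theta_3+I\theta_4-\mu z_H-x_HW_z+F .$$

The functions $(\xi,x_H,\kappa,\phi,z_H)$ are local coordinates when

$$\delta=W^t_z\,(I+x_HW^s_x)-W^s_z\,(m_{33}+x_HW^t_x)\ne0 .$$

This holds, for example, when the center of mass of the torso is above the hip, that of the swing leg is below it, and both parentheses are positive.

There is no $dz_H$ in (12), so Lemma 1 applies with $p=z_H$. Thus

$$Y=(\sigma,\ x_H,\ \kappa,\ \phi)$$

is a flat output wherever $\Lambda\neq0$. The coefficient of $\dot\xi$ in $\Lambda$ is $2/g$, so this excludes only a hyperplane of velocities. The torso and the swing leg together play the part of the disc, and the hip height is recovered from one scalar equation.

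For this robot $\Omega_{34}=\Omega_{35}=0$. So $\Omega\wedge\Omega$ has components proportional to $\Omega_{13}\Omega_{45}$ and $\Omega_{23}\Omega_{45}$. A posture therefore lies in $\mathcal U$ if the stance knee is bent, $W^t\ne0$, $\delta\ne0$, and the center of mass of the swing shank is off the line of the swing thigh.

### 7.2 The compass biped with a disc

Consider two straight legs of length $\ell$, with centers of mass on their axes, and a disc at the hip. This is the type of robot used as an example by Novaes et al. (2013). Measure each leg angle from its foot towards the hip, and write the first moment as

$$\eta+\mathrm i\mu=a_1e^{\mathrm i\theta_1}-a_2e^{\mathrm i\theta_2},\qquad a_1>a_2>0 .$$

Then $\xi=g\mu$ and $m_{12}=-\ell a_2$. Direct expansion gives

$$A=\frac\ell{a_1}(\eta\,d\mu-\mu\,d\eta)+d\phi_0,\qquad\phi_0=(m_{11}-\ell a_1)\theta_1+\Big(m_{22}-\frac{\ell a_2^2}{a_1}\Big)\theta_2+m_{dd}\theta_d .$$

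Work in the region $\eta>0$, $|\mu|<a_1-a_2$, $|\theta_1-\theta_2|<\pi$. Put $\eta_0(\mu)=\sqrt{(a_1-a_2)^2-\mu^2}$ and

$$k=\sqrt{\frac{8\ell a_2}{g(\eta+\eta_0)}}\ \sin\frac{\theta_1-\theta_2}2,\qquad\phi=\phi_0+\frac\ell{a_1}\Big(2\int_0^\mu\eta_0-\mu\eta\Big).$$

Then $h=k^2$ equals $2\ell(\eta-\eta_0)/(ga_1)$, and $A=d\phi+h\,d\xi$. At fixed $\mu$, the function $k$ has a positive derivative with respect to $\theta_1-\theta_2$. So $(\phi,\xi,k)$ are coordinates.

The computation (9)–(10) with $r=1$ shows that

$$Y=(\phi+h\xi-\dot h\sigma,\ k)$$

is a flat output whenever $\ddot h\ne1$. This one output covers rest and the crossing of the legs, where (6) fails. It also determines the disc angle.

## 8. Conclusions

Under H1 and H2, every planar point-foot robot with at least three links is flat on an open dense set of states. Around a regular forward step, its swing phase is exactly linearizable, with no disc and no coordinate given up. A disc guarantees flatness at rest at generic upright postures. The same elimination applies to spatial humanoids with generic inertial parameters, on each level set of the vertical angular momentum.

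Two questions remain open here. We do not know whether a general planar robot without a disc is flat at rest. In three dimensions, our construction needs $\dim K\ge9$, so it does not cover the five-link biped without arms.
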